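\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{The Width Required for Early Stopping of\\ Untrained Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Untrained convolutional networks can solve ill-posed problems if their training is stopped early. Jahn and Jin proved that a two-layer generator, trained by gradient descent and stopped by the discrepancy principle, attains the optimal rate $\epsilon^{\nu/(1+\nu)}$ at noise level $\epsilon$ and smoothness $\nu$. For $n$ unknowns, their theorem requires a width of order at least $n\epsilon^{-21}$, as well as aligned and polynomially decaying spectra. We prove the same rate under link conditions that require neither a common eigenbasis nor polynomial decay, and with a smaller width exponent for every $\nu>0$. Above an explicit smoothness threshold, the width $O(n\epsilon^{-4\nu/(1+\nu)})$ suffices, and $n$ can be replaced by the trace of the tangent kernel. This order is optimal in the worst case: with fewer channels, all iterates miss the rate with probability at least $1/5$, whatever the variance of the initial weights. For mirrored initial weights, the critical width drops to $\epsilon^{-2\nu/(1+\nu)}$, up to a factor $\log n$.
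\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A\in\R^{m\times n}$ be an ill-conditioned matrix. We wish to approximate the minimum norm solution $x^\dag$ of
\[
 Ax=y
\]
from data $y^\epsilon$ with $\|y^\epsilon-y\|\le\epsilon$. Here $\|\cdot\|$ is the Euclidean or the spectral norm. Useful error bounds must not depend on the smallest singular value of $A$, and obtaining them requires regularization \cite{EHN}.

The deep image prior \cite{UVL} regularizes by writing the unknown as the output of a convolutional network and fitting the weights to the single measurement $y^\epsilon$. We study the two-layer model of Heckel and Soltanolkotabi \cite{HS1,HS2},
\begin{equation}\label{eq:G}
 G(C)=\ReLU(UC)v,\qquad \mathcal L(C)=\tfrac12\|AG(C)-y^\epsilon\|^2 .
\end{equation}
The matrix $U\in\R^{n\times n}$ is a fixed convolution, $C\in\R^{n\times k}$ holds the weights, and $k$ is the width. The first $\lfloor k/2\rfloor$ entries of $v\in\R^k$ equal $k^{-1/2}$, and the others equal $-k^{-1/2}$. Training is by gradient descent, $C_{\tau+1}=C_\tau-\nabla\mathcal L(C_\tau)$, with the convention $\ReLU'(0)=0$. For a fixed $L>1$, the discrepancy principle \cite{Morozov} ends the iteration at
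\begin{equation}\label{eq:dp}
 \tau_{\rm dp}=\min\{\tau\ge0:\ \|AG(C_\tau)-y^\epsilon\|\le L\epsilon\}.
\end{equation}
We call the initialization \emph{independent} if the entries of $C_0$ are i.i.d.\ $\mathcal N(0,\omega^2)$. We call it \emph{mirrored} if $k$ is even, the first $k/2$ columns are drawn in this way, and the last $k/2$ columns repeat them. In that case $G(C_0)=0$.

The closest earlier result is due to Jahn and Jin \cite[Theorem 2.1]{JJ}. For independent initialization and a H\"older source condition of order $\nu$, they proved that \eqref{eq:dp} gives the optimal error $O(\epsilon^{\nu/(1+\nu)})$ with high probability. They assume that $A^\top A$ and the tangent kernel of $G$ have the same eigenvectors and polynomially decaying eigenvalues. For data of norm of order one, they need a width of order $n\log n\cdot\epsilon^{-8}T_\epsilon^{13}$, where $T_\epsilon\gtrsim\epsilon^{-1}$ bounds the number of iterations. They ask whether the alignment can be relaxed, and they single out the width as the main open issue.

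This paper addresses both questions. Theorem \ref{thm:upper} gives the optimal rate for the same algorithm under weaker spectral assumptions, uniformly over the source set and the noise. Above a smoothness threshold it needs only $O(n\epsilon^{-4\nu/(1+\nu)})$ channels. Theorem \ref{thm:lower} shows that this order cannot be lowered in general. It concerns the nonlinear iteration itself and covers all initialization scales and all stopping rules. Both theorems also treat the mirrored initialization, for which the exponent is halved.

Like \cite{JJ,HS1}, our upper bound compares training with a linear iteration, following the tangent kernel approach \cite{JGH,COB}. We take from Du et al.\ \cite{DZPS} the idea of controlling each neuron separately and counting the activations that can switch. Mirroring is a known device \cite{COB,ZXLM}. A related coupling reduces the width needed to fit training data \cite{MOSW}, and the harm caused by a random initial output in regression is studied in \cite{ZXLM,CLL}. Our spectral assumption is modelled on the link and lifting conditions of Math\'e \cite{Mathe}, and the linear estimates are in the spirit of the Landweber method in Hilbert scales \cite{Neubauer,EN}. Other work treats different models. Buskulic, Fadili and Qu\'eau \cite{BFQ} analyze untrained networks with smooth activations, at a width that depends on the smallest nonzero singular value of $A$. Nguyen and M\"ucke \cite{NM1,NM2} give width bounds and a smoothed discrepancy principle for nonparametric regression. Zhu, Wang and Zhang \cite{ZWZ} use the discrepancy principle to select the size of a network. We know of no earlier lower bound, in terms of the noise level, on the width that \eqref{eq:G} needs for ill-posed problems.

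Section \ref{sec:main} states and discusses the two theorems. Section \ref{sec:prelim} collects preliminary estimates, and Sections \ref{sec:upper} and \ref{sec:lower} contain the proofs. A Gaussian inequality is proved in the appendix.

\section{Main results and discussions}\label{sec:main}
As in \cite{JJ}, we normalize $\|A\|,\|U\|\le1$. Beyond this we only need the rows $u_i$ of $U$ to be nonzero, so $U$ need not be circulant. With $\mathcal J$ the Jacobian of $G$, the tangent kernel is
\[
 \Sigma=\E[\mathcal J(C_0)\mathcal J(C_0)^\top]=\E[DHD],\qquad H=UU^\top,\quad D=\diag(\one\{(u_i,\mathbf g)>0\}),
\]
where $\mathbf g\sim\mathcal N(0,I)$. It satisfies $0\preceq\Sigma\preceq I$ in the Loewner order, and $\tr\Sigma=\frac12\|U\|_F^2\le\frac n2$. For $\nu,\rho>0$, the source set and its optimal rate are
\[
 \mathcal X_{\nu,\rho}=\{(A^\top A)^{\nu/2}w:\ \|w\|\le\rho\},\qquad e_\epsilon=\epsilon^{\frac{\nu}{1+\nu}}\rho^{\frac1{1+\nu}} .
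\]
The following assumption replaces alignment and polynomial decay.

\begin{assumption}\label{ass}
There are constants $0<b\le B$, $\gamma\ge0$, $\mu\ge1$ and a continuous nondecreasing function $\varphi$ on $[0,1]$, with $\lambda^\gamma\le\varphi(\lambda)\le1$ on $(0,1]$, such that the following hold with $\psi(\lambda)=\lambda\varphi(\lambda)$.
\begin{itemize}
\item[(a)] The space $\mathcal V=\ker(A)^\perp$ is invariant under $\Sigma$, and $b\varphi(A^\top A)\preceq\Sigma\preceq B\varphi(A^\top A)$ on $\mathcal V$.
\item[(b)] The function $\lambda^{1+\nu}\psi(\lambda)^{-\mu}$ is nonincreasing on $(0,1]$, and $b^\mu\psi(AA^\top)^\mu\preceq(A\Sigma A^\top)^\mu$.
\end{itemize}
\end{assumption}

If $\Sigma$ and $A^\top A$ commute, then (a) implies (b) with $\mu=1+\nu$. In \cite{JJ} these matrices have a common eigenbasis, with eigenvalues comparable to $i^{-p}$ and $i^{-q}$, respectively. That setting is therefore covered for every $\nu>0$, with $\gamma=p/q$ and $\varphi(\lambda)=\lambda^\gamma$. Remarks \ref{rem:filter} and \ref{rem:nonaligned} give further examples.

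For $0<\epsilon\le\rho$ and $0<\delta<1$, put
\[
 d_\delta=\|U\|_F^2+\log\frac4\delta,\qquad
 N_\epsilon=\begin{cases}(\rho/\epsilon)^{\max(\nu,2\gamma)/(1+\nu)},&\nu\ne2\gamma,\\[2pt]
 (\rho/\epsilon)^{\nu/(1+\nu)}\,(1+\log(\rho/\epsilon)),&\nu=2\gamma.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold. There are constants $c_*,\tilde L\ge1$, depending only on $b,B,\gamma,\mu,\nu$ and $L$, with the following property. Let $0<\epsilon\le\rho$ and $0<\delta<1$. Suppose that
\begin{equation}\label{eq:scale}
 \omega\sqrt k\ge c_*N_\epsilon^2e_\epsilon,
\end{equation}
and that either
\begin{itemize}
\item[\rm(i)] the initialization is independent and $\omega\sqrt{d_\delta}\le e_\epsilon$, or
\item[\rm(ii)] the initialization is mirrored and $k\ge c_*N_\epsilon^2\log(6n/\delta)$.
\end{itemize}
Then with probability at least $1-\delta$, simultaneously for all $x^\dag\in\mathcal X_{\nu,\rho}$ and all $y^\epsilon$ with $\|y^\epsilon-Ax^\dag\|\le\epsilon$,
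\[
 \tau_{\rm dp}\le c_*(\rho/\epsilon)^{\frac{2(1+\gamma)}{1+\nu}}\qquad\text{and}\qquad
 \|G(C_{\tau_{\rm dp}})-x^\dag\|\le\tilde L\,\epsilon^{\frac\nu{1+\nu}}\rho^{\frac1{1+\nu}} .
\]
In particular, in case {\rm(i)} the choice $\omega=e_\epsilon/\sqrt{d_\delta}$ is admissible for every $k\ge c_*^2d_\delta N_\epsilon^4$.
\end{theorem}

Table \ref{tab} compares these widths with that of \cite{JJ}. In the setting of \cite{JJ} with $p>1$, the trace of $\Sigma$ is bounded, so the width in (i) is independent of $n$.

\begin{table}[ht]
\centering
\caption{Sufficient widths for fixed $\delta$, $\nu\ne2\gamma$, and $\rho,\|y^\epsilon\|\asymp1$. The last column uses the parameters of the experiments in \cite{JJ}: $\nu=2$, $q=4$, $p\in\{\frac12,\frac32\}$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
 & initialization & width & example\\
\midrule
\cite[Theorem 2.1]{JJ} & independent & $n\log n\cdot\epsilon^{-8-13\max(1,\,2(1+\gamma)/(1+\nu))}$ & $\epsilon^{-21}$\\
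Theorem \ref{thm:upper}(i) & independent & $(1+\tr\Sigma)\,\epsilon^{-4\max(\nu,2\gamma)/(1+\nu)}$ & $\epsilon^{-8/3}$\\
Theorem \ref{thm:upper}(ii) & mirrored & $\log n\cdot\epsilon^{-2\max(\nu,2\gamma)/(1+\nu)}$ & $\epsilon^{-4/3}$\\
\bottomrule
\end{tabular}
\end{table}

The second theorem gives the corresponding lower bounds.

\begin{theorem}\label{thm:lower}
Let $U=I$, $\rho=1$, $q,\nu>0$ and $\tilde L\ge1$. There are $c^*,\epsilon_0>0$, depending only on $q,\nu,\tilde L$, such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2/q}$. There is a matrix $A\in\R^{n\times n}$, depending only on $n$ and $q$, with singular values $j^{-q/2}$, $1\le j\le n$, and with the following property. Let $k$ be even, let $\omega>0$ be arbitrary, and suppose that either
\begin{itemize}
\item[\rm(i)] the initialization is independent and $k\le c^*n\,\epsilon^{-4\nu/(1+\nu)}$, or
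\item[\rm(ii)] the initialization is mirrored and $k\le c^*\epsilon^{-2\nu/(1+\nu)}$.
\end{itemize}
Then there are deterministic $x^\dag\in\mathcal X_{\nu,1}$ and $y^\epsilon$, with $\|y^\epsilon-Ax^\dag\|=\epsilon$, such that
\[
 \Prob\Big(\|G(C_\tau)-x^\dag\|>\tilde L\epsilon^{\frac\nu{1+\nu}}\ \text{ for all }\tau\ge0\Big)\ge\frac15 .
\]
\end{theorem}

In this example $\Sigma=\frac12I$. It satisfies the spectral hypotheses of \cite{JJ} with $p=0$, and it satisfies Assumption \ref{ass} with $\varphi\equiv1$ for every $\gamma\ge0$. Consequently, for $\nu>2\gamma$ and fixed $\delta<\frac15$, the width needed over the class of problems in Theorem \ref{thm:upper} has the exact order
\[
 n\,\epsilon^{-4\nu/(1+\nu)}
\]
under independent initialization. Under mirrored initialization the bounds differ by a factor $\log n$. These are worst-case statements. We do not claim that the widths are optimal for each individual filter, or for $\nu\le2\gamma$.

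The proof of Theorem \ref{thm:upper} has four parts.
\begin{itemize}
\item Lemma \ref{lem:rec} writes the network output exactly as a Landweber iteration with a varying preconditioner $K_t$.
\item Proposition \ref{prop:kernel} shows that $\|K_t-\Sigma\|=O(\theta)$ as long as no column of $C$ has moved by more than $\theta\omega$. The constant is absolute, and the linear dependence on $\theta$ is what gives the sharp exponent.
\item Lemma \ref{lem:lin} analyzes the iteration with the fixed preconditioner $\Sigma$, without commutativity.
\item Section \ref{sec:upper} shows by induction that the gradients of the nonlinear iteration obey the same decay bound as the linear ones. The perturbations then accumulate in proportion to the sum of the gradient norms, which stays bounded for $\nu>2\gamma$.
\end{itemize}

\begin{remark}[Choice of $\omega$]
Let $\nu>2\gamma$, so that $N_\epsilon=\rho/e_\epsilon$. The value $\omega=\rho(d_\delta k)^{-1/4}$ involves neither $\nu$ nor $\epsilon$, and it is admissible in (i) for $k\ge c_*^4d_\delta N_\epsilon^4$. The smaller scale $\omega\asymp\epsilon/\sqrt{n\log(2n/\delta)}$ used in the proof in \cite{JJ} is also covered for small $\epsilon$. It needs $k\gtrsim n\log(2n/\delta)(\rho/\epsilon)^{(2+4\nu)/(1+\nu)}$, and this exponent is still less than $4$.
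\end{remark}

\begin{remark}[Filters of fixed length]\label{rem:filter}
The case $\gamma=0$ includes every nonzero filter $u$ of fixed length $l$, for $n\ge2l$. Let $\Gamma=H/\|u\|^2$. The Gaussian orthant formula gives
\[
 \Sigma_{ij}=\|u\|^2\,\Gamma_{ij}\big(\tfrac14+\tfrac1{2\pi}\arcsin\Gamma_{ij}\big).
\]
Thus $\Sigma$ is a series in the positive semidefinite Hadamard powers $\Gamma^{\circ r}$. Its coefficients are nonnegative, and positive for even $r\ge2$. A row of $\Gamma$ has fewer than $2l$ nonzero off-diagonal entries, and their moduli are bounded by a number less than one that depends only on $u$. So $\Gamma^{\circ r}\succeq\frac12I$ for some even $r=r(u)$, and $b(u)I\preceq\Sigma\preceq I$. Since $\Sigma$ is circulant, Theorem \ref{thm:upper} applies with $\varphi\equiv1$ to every circulant $A$ and every $\nu>0$. This includes Gaussian blur and blurs with a null space.
\end{remark}

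\begin{remark}[Non-aligned problems]\label{rem:nonaligned}
If $\varphi(\lambda)=\lambda^\gamma$ and $\nu\le\gamma$, then (a) implies (b) with $\mu=1$, without any commutativity. For an example covering all $\nu$, start from the setting of \cite{JJ} and rotate the eigenvectors of $A^\top A$ arbitrarily within each block of indices $2^j\le i<2^{j+1}$. The matrices compared in (a) and (b) are then block diagonal, with comparable eigenvalues on each block. Hence both conditions hold with constants independent of $n$.
\end{remark}

\section{Preliminary estimates}\label{sec:prelim}
The three subsections below carry out the first three parts of the plan. We write
\[
 x_t=G(C_t),\qquad r_t=Ax_t-y^\epsilon,\qquad g_t=A^\top r_t,
\]
and we let $\bc_\ell^t$ be the $\ell$th column of $C_t$.

\subsection{An exact recursion for the output}
The variables $a_{i\ell}=(u_i,\bc_\ell^0)/(\omega\|u_i\|)$ are standard Gaussian. For $\theta\in(0,1]$, define
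\[
 D_\ell=\diag(\one\{a_{i\ell}>0\})_{i=1}^n,\qquad Z_\ell=\diag(\one\{|a_{i\ell}|\le\theta\})_{i=1}^n .
\]
Let $\mathcal K_\theta$ be the set of matrices $\frac1k\sum_\ell D_\ell'HD_\ell''$ in which $D'_\ell,D''_\ell$ are diagonal, have entries in $[0,1]$, and agree with $D_\ell$ at all positions $i$ with $|a_{i\ell}|>\theta$. This set does not depend on the data.

\begin{lemma}\label{lem:rec}
There are matrices $K_t$ with $x_{t+1}=x_t-K_tg_t$, such that $K_t\in\mathcal K_\theta$ whenever $\sum_{s\le t}\|g_s\|\le\theta\omega\sqrt k$. If $U=I$, then every $K_t$ is diagonal with entries in $[0,1]$.
\end{lemma}
\begin{proof}
With $D_\ell^t=\diag(\one\{(u_i,\bc_\ell^t)>0\})$, the gradient step is
\begin{equation}\label{eq:gd}
 \bc_\ell^{t+1}=\bc_\ell^t-v_\ell U^\top D_\ell^tg_t .
\end{equation}
Let $\bar D_\ell^t$ be the diagonal matrix of secant slopes of $\ReLU$ between $(u_i,\bc_\ell^t)$ and $(u_i,\bc_\ell^{t+1})$. Where these two numbers coincide, use the entry of $D_\ell^t$. Since $v_\ell^2=1/k$, the recursion holds with $K_t=\frac1k\sum_\ell\bar D_\ell^tHD_\ell^t$. This formula also gives the claim for $U=I$. Under the stated bound, \eqref{eq:gd} yields $\|\bc_\ell^s-\bc_\ell^0\|\le\theta\omega$ for $s\le t+1$. So $(u_i,\bc_\ell^s)$ keeps its initial sign if $|a_{i\ell}|>\theta$, and $K_t\in\mathcal K_\theta$.
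\end{proof}

\subsection{Stability of the tangent kernel}
\begin{proposition}\label{prop:kernel}
Let $\theta\in(0,1]$. Suppose that $k\ge d_\delta\theta^{-4}$ for independent initialization, or that $k\ge16\theta^{-2}\log(6n/\delta)$ for mirrored initialization. Then with probability at least $1-\delta$,
\[
 \|x_0\|\le2\omega\sqrt{d_\delta}\qquad\text{and}\qquad\sup_{K\in\mathcal K_\theta}\|K-\Sigma\|\le c_1\theta,
\]
where $c_1$ is an absolute constant.
\end{proposition}
\begin{proof}
Set
\[
 \bar K=\frac1k\sum_\ell D_\ell HD_\ell,\qquad \bar W=\frac1k\sum_\ell D_\ell HZ_\ell HD_\ell,\qquad \bar Z=\frac1k\sum_\ell Z_\ell .
\]
Then $\E\bar K=\Sigma$ and $\E\bar Z_{ii}\le\theta$. Let $\Pi$ be the projection onto the coordinates $i$ with $\bar Z_{ii}\le2\theta$. We first show that, with probability at least $1-\delta$, the bound on $x_0$ holds together with
\begin{equation}\label{eq:event}
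 \|\bar K-\Sigma\|\le2\theta,\qquad\|\bar W-\E\bar W\|\le2\theta,\qquad\|(I-\Pi)U\|\le\theta .
\end{equation}
The scalar concentration inequalities used below can be found in \cite{BLM}.

\step{Step 1: Independent initialization.}
Since $\|v\|=1$ and $|\sum_\ell v_\ell|\le1$, we have $\E\|x_0\|^2\le\frac12\omega^2\|U\|_F^2$. The map $G$ is $1$-Lipschitz in the Frobenius norm. By Gaussian concentration, with probability at least $1-\delta/4$,
\[
 \|x_0\|\le\omega\big(\|U\|_F/\sqrt2+\sqrt{2\log(4/\delta)}\big)\le2\omega\sqrt{d_\delta}.
\]

Each of $\bar K$ and $\bar W$ averages $k$ independent positive semidefinite matrices, of spectral norm at most $1$ and Frobenius norm at most $\|U\|_F$. The spectral norm of its deviation from the mean therefore has expectation at most $\|U\|_F/\sqrt k$. Replacing one column changes this norm by at most $1/k$. By the bounded differences inequality, with probability at least $1-\delta/4$ the norm is at most
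\[
 \frac{\|U\|_F+\sqrt{\log(4/\delta)/2}}{\sqrt k}\le2\sqrt{d_\delta/k}\le2\theta.
\]

Finally, Hoeffding's inequality gives $\Prob(\bar Z_{ii}>2\theta)\le\exp(-2k\theta^2)$. Hence $\E\|(I-\Pi)U\|_F^2\le d_\delta\exp(-2k\theta^2)$. By Markov's inequality and $k\theta^2\ge d_\delta\theta^{-2}$, the last bound in \eqref{eq:event} fails with probability at most
\[
 d_\delta\theta^{-2}\exp(-2d_\delta\theta^{-2})\le\exp(-d_\delta)\le\delta/4 .
\]

\step{Step 2: Mirrored initialization.}
Here $x_0=0$, and $\bar K,\bar W,\bar Z$ are averages of $k/2$ independent matrices. For $N$ independent centered symmetric $n\times n$ matrices of norm at most one, the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} says that their average has norm greater than $\theta$ with probability at most $2n\exp(-N\theta^2/8)$. So all three matrices lie within $\theta$ of their means, except with probability at most $6n\exp(-k\theta^2/16)\le\delta$. On this event $\Pi=I$ and \eqref{eq:event} holds.

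\step{Step 3: The uniform bound.}
Assume \eqref{eq:event}, and let $K=\frac1k\sum_\ell D'_\ell HD''_\ell\in\mathcal K_\theta$. Diagonal matrices commute with $\Pi$, so $\|(I-\Pi)K\|$ and $\|K(I-\Pi)\|$ are at most $\theta$. Thus $\|K-\Pi K\Pi\|\le2\theta$, and the same holds for $\bar K$.

Put $F'_\ell=D'_\ell-D_\ell$ and $F''_\ell=D''_\ell-D_\ell$. The moduli of their entries are bounded by the entries of $Z_\ell$. For unit vectors $\xi,\zeta$ in the range of $\Pi$, the averages of $\|F'_\ell\xi\|^2$ and of $\|F''_\ell\zeta\|^2$ over $\ell$ are therefore at most $2\theta$. By the Cauchy--Schwarz inequality,
\begin{align*}
 (\xi,(K-\bar K)\zeta)&=\frac1k\sum_\ell\Big[(F'_\ell\xi,Z_\ell HD_\ell\zeta)+(Z_\ell HD_\ell\xi,F''_\ell\zeta)+(F'_\ell\xi,HF''_\ell\zeta)\Big]\\
 &\le2\sqrt{2\theta\|\bar W\|}+2\theta .
\end{align*}
By Lemma \ref{lem:gauss} and \eqref{eq:event}, $\|\bar W\|$ is at most an absolute multiple of $\theta$. The same is then true of $\|\Pi(K-\bar K)\Pi\|$, and hence of $\|K-\Sigma\|$.
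\end{proof}

\subsection{The linear iteration without alignment}
Define
\[
 P=I-\Sigma A^\top A,\qquad Q=I-A\Sigma A^\top,\qquad R_t=\Sigma A^\top\sum_{s<t}Q^s=\sum_{s<t}P^s\Sigma A^\top .
\]
Then $0\preceq Q\preceq I$, $AP=QA$ and $I=P^t+R_tA$. The function $\psi$ is an increasing bijection of $[0,1]$. We put $\lambda_t=\psi^{-1}(1/(t+1))$, which is the spectral level of $A^\top A$ resolved after $t$ steps. The sequence $\lambda_t$ decreases from $\lambda_0=1$, while $(t+1)\lambda_t=1/\varphi(\lambda_t)$ is nondecreasing. Together with $\psi(\lambda)\ge\lambda^{1+\gamma}$, this gives
\begin{equation}\label{eq:lam}
 \lambda_t\le(t+1)^{-\frac1{1+\gamma}},\qquad\text{and}\qquad\lambda_s\le2\lambda_t\quad\text{whenever } s+1\ge\tfrac12(t+1).
\end{equation}

\begin{lemma}\label{lem:lin}
Under Assumption \ref{ass}, there is $c_0=c_0(b,B,\mu,\nu)\ge1$ such that, for all $t\ge0$ and $x^\dag\in\mathcal X_{\nu,\rho}$,
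\begin{gather}
 \|Q^tA\|\le c_0\lambda_t^{1/2},\qquad\|Q^tAx^\dag\|\le c_0\rho\lambda_t^{(1+\nu)/2},\label{eq:Q}\\
 \|R_t\|\le c_0\lambda_t^{-1/2},\qquad\|P^t\|\le c_0,\qquad\|P^tx^\dag\|\le c_0\rho\lambda_t^{\nu/2}.\label{eq:P}
\end{gather}
\end{lemma}
\begin{proof}
\textbf{Step 1: Proof of \eqref{eq:Q}.}
Distinguish $\lambda\le\lambda_t$ from $\lambda>\lambda_t$. The monotonicity conditions in Assumption \ref{ass} give, for $\lambda\in[0,1]$,
\[
 \lambda/\lambda_t\le1+(t+1)\psi(\lambda),\qquad(\lambda/\lambda_t)^{1+\nu}\le1+(t+1)^\mu\psi(\lambda)^\mu .
\]
Part (a) implies $b\psi(AA^\top)\preceq I-Q$. Using also (b), we obtain
\[
 AA^\top\preceq\lambda_t\Big(I+\frac{t+1}b(I-Q)\Big),\qquad
 (AA^\top)^{1+\nu}\preceq\lambda_t^{1+\nu}\Big(I+\frac{(t+1)^\mu}{b^\mu}(I-Q)^\mu\Big).
\]
Multiply by $Q^t$ on both sides. For $r\ge1$, the quantity $(t+1)^r\sup_{0\le\sigma\le1}\sigma^r(1-\sigma)^{2t}$ is bounded by a constant depending only on $r$. Since $A(A^\top A)^\nu A^\top=(AA^\top)^{1+\nu}$, both estimates follow.

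\step{Step 2: Bounds on $R_t$ and $P^t$.}
On $\mathcal V$ the matrix $\Sigma$ is positive definite, and we set $|x|_\Sigma^2=(x,\Sigma^{-1}x)$ there. The restriction of $P$ to $\mathcal V$ is self-adjoint for the associated inner product, with spectrum in $[0,1)$. For $\lambda\in(0,1]$ we have $1\le\lambda/\lambda_t+\varphi(\lambda_t)/\varphi(\lambda)$. Also $\varphi(A^\top A)^{-1}\preceq B\Sigma^{-1}$ on $\mathcal V$. Hence
\begin{equation}\label{eq:interp}
 \|x\|^2\le\lambda_t^{-1}\|Ax\|^2+B\varphi(\lambda_t)|x|_\Sigma^2,\qquad x\in\mathcal V .
\end{equation}
For $x=R_tz\in\mathcal V$ we have $Ax=(I-Q^t)z$ and $|x|_\Sigma^2=(\sum_{s<t}Q^sz,(I-Q^t)z)\le t\|z\|^2$. So \eqref{eq:interp} gives $\|R_t\|^2\le(1+B)/\lambda_t$.

Next split $x\in\R^n$ orthogonally as $x'+x''$, according to the eigenvalues of $A^\top A$ in $[0,\lambda_t]$ and in $(\lambda_t,1]$. From $P^t=I-R_tA$ we get $\|P^tx'\|\le(1+\sqrt{1+B})\|x'\|$. From \eqref{eq:interp} and $\Sigma^{-1}\preceq b^{-1}\varphi(A^\top A)^{-1}$ on $\mathcal V$ we get
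\[
 \|P^tx''\|^2\le\lambda_t^{-1}\|Q^tAx''\|^2+B\varphi(\lambda_t)|x''|_\Sigma^2\le\big(\lambda_t^{-1}\|Q^tA\|^2+B/b\big)\|x''\|^2 .
\]
By Step 1, $\|P^t\|$ is bounded.

\step{Step 3: The approximation error.}
Let $t_0=t$, and let $t_{j+1}$ be the first index with $\lambda_{t_{j+1}}\le\lambda_{t_j}/2$. By \eqref{eq:lam}, $\lambda_{t_{j+1}}\ge\lambda_{t_j}/4$. By the previous steps, the vector
\[
 P^{t_j}x^\dag-P^{t_{j+1}}x^\dag=R_{t_{j+1}-t_j}Q^{t_j}Ax^\dag
\]
has norm at most a constant times $\rho\lambda_{t_j}^{\nu/2}\le\rho\,2^{-j\nu/2}\lambda_t^{\nu/2}$. Since $x^\dag\in\mathcal V$, we have $P^sx^\dag\to0$ as $s\to\infty$. Summing over $j$ completes the proof.
\end{proof}

\section{The proof of Theorem \ref{thm:upper}}\label{sec:upper}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Below, $c$ denotes varying constants that depend only on $b,B,\gamma,\mu,\nu,L$. Put
\[
 \lambda_*=(\epsilon/\rho)^{\frac2{1+\nu}},\qquad\kappa=\min\Big(\frac12,\Big(\frac{L-1}{6c_0}\Big)^2\Big),\qquad T=\min\{t:\lambda_t\le\kappa\lambda_*\}.
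\]
Then $e_\epsilon=\rho\lambda_*^{\nu/2}$ and $\epsilon=e_\epsilon\lambda_*^{1/2}$. By \eqref{eq:lam}, $\lambda_T\ge\kappa\lambda_*/2$. Consequently,
\begin{equation}\label{eq:T}
 T+1\le c\lambda_*^{-(1+\gamma)},\qquad e_\epsilon\le c\rho\lambda_t^{\nu/2},\qquad\epsilon\le c\rho\lambda_t^{(1+\nu)/2}\qquad(t\le T).
\end{equation}

Let $\theta=\theta_0/N_\epsilon$. The constant $\theta_0\in(0,1]$ will be chosen small, and then $c_*$ will be chosen large. The constants $c$ depend on neither. In case (i), \eqref{eq:scale} implies $k\ge c_*^2d_\delta N_\epsilon^4$. Hence Proposition \ref{prop:kernel} applies in both cases once $c_*\ge16\theta_0^{-2}$. We work on its event, which does not depend on $x^\dag$ or $y^\epsilon$. On this event $\|x_0\|\le2e_\epsilon$ in case (i), while $x_0=0$ in case (ii). The rest of the proof is deterministic.

With $E_t=K_t-\Sigma$, Lemma \ref{lem:rec} gives
\begin{align}
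 r_t&=Q^tr_0-\sum_{s<t}Q^{t-1-s}AE_sg_s,\qquad r_0=Ax_0-Ax^\dag-(y^\epsilon-y),\label{eq:r}\\
 x_t-x^\dag&=-P^tx^\dag+h_t,\qquad h_t=P^tx_0+R_t(y^\epsilon-y)-\sum_{s<t}P^{t-1-s}E_sg_s .\label{eq:x}
\end{align}

\step{Step 1: Two sums.}
Let $\beta_t=\rho\lambda_t^{1+\nu/2}$. We claim that
\begin{equation}\label{eq:sums}
 \sum_{s\le T}\beta_s\le cN_\epsilon e_\epsilon,\qquad\sum_{s<t}\lambda_{t-1-s}\beta_s\le cN_\epsilon\beta_t\quad(t\le T).
\end{equation}
By \eqref{eq:lam}, $\beta_s\le\rho(s+1)^{-(2+\nu)/(2+2\gamma)}$. By \eqref{eq:T}, the first sum is therefore at most $c\rho$ if $\nu>2\gamma$, at most $c\rho(1+\log(\rho/\epsilon))$ if $\nu=2\gamma$, and at most $c\rho\lambda_*^{\nu/2-\gamma}$ if $\nu<2\gamma$. In each case this equals $cN_\epsilon e_\epsilon$.

Moreover, \eqref{eq:T} gives $e_\epsilon\lambda_s\le c\beta_s$ for $s\le T$, so $\sum_{s\le T}\lambda_s\le cN_\epsilon$. Split the second sum at $s=(t-1)/2$ and use \eqref{eq:lam}. It is then at most
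\[
 2\lambda_t\sum_{s\le T}\beta_s+2^{1+\nu/2}\beta_t\sum_{s\le T}\lambda_s\le cN_\epsilon\beta_t .
\]

\step{Step 2: Decay of the gradients.}
Write $Q^t=Q^{\lfloor t/2\rfloor}Q^{\lceil t/2\rceil}$. Then \eqref{eq:lam}, \eqref{eq:Q} and \eqref{eq:T} give a constant $c_2$, with the same dependencies as $c$, such that
\[
 \|A^\top Q^tr_0\|\le c\big(\lambda_t\|x_0\|+\beta_t+\lambda_t^{1/2}\epsilon\big)\le c_2\beta_t\qquad(t\le T).
\]
We prove by induction that
\begin{equation}\label{eq:ind}
 \|g_t\|\le2c_2\beta_t\quad\text{and}\quad\|E_t\|\le c_1\theta\qquad(0\le t\le T).
\end{equation}
Suppose that both bounds hold for all indices below $t$. Apply $A^\top$ to \eqref{eq:r}, and use $\|A^\top Q^sA\|\le c\lambda_s$ and \eqref{eq:sums}. This gives
\[
 \|g_t\|\le c_2\beta_t+c\theta\sum_{s<t}\lambda_{t-1-s}\beta_s\le(c_2+c\theta_0)\beta_t\le2c_2\beta_t,
\]
provided $\theta_0$ is small. It follows that $\sum_{s\le t}\|g_s\|\le cN_\epsilon e_\epsilon$. On the other hand, \eqref{eq:scale} gives $\theta\omega\sqrt k\ge\theta_0c_*N_\epsilon e_\epsilon$. For $c_*\ge c/\theta_0$, Lemma \ref{lem:rec} yields $K_t\in\mathcal K_\theta$. Hence $\|E_t\|\le c_1\theta$, which closes the induction.

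\step{Step 3: The iteration stops by time $T$.}
By \eqref{eq:Q} and the choice of $\kappa$,
\[
 \|Q^Tr_0\|\le\epsilon+2c_0\lambda_T^{1/2}e_\epsilon+c_0\rho\lambda_T^{(1+\nu)/2}\le(1+3c_0\sqrt\kappa)\epsilon\le\tfrac{L+1}2\epsilon .
\]
For $s\le T$ we have $\lambda_s^{1/2}\le\lambda_T^{-1/2}\lambda_s$. By \eqref{eq:ind} and \eqref{eq:sums}, the sum in \eqref{eq:r} at $t=T$ therefore has norm at most
\[
 c\theta\lambda_T^{-1/2}\sum_{s<T}\lambda_{T-1-s}\beta_s\le c\theta_0\rho\lambda_T^{(1+\nu)/2}\le c\theta_0\epsilon .
\]
For small $\theta_0$ we obtain $\|r_T\|\le L\epsilon$. Thus $\tau_{\rm dp}\le T$, and \eqref{eq:T} gives the stated bound on $\tau_{\rm dp}$.

\step{Step 4: The error at the stopping index.}
Let $\tau=\tau_{\rm dp}$. By \eqref{eq:P}, \eqref{eq:sums} and \eqref{eq:ind},
\[
 \|h_\tau\|\le c\big(e_\epsilon+\lambda_T^{-1/2}\epsilon+\theta N_\epsilon e_\epsilon\big)\le ce_\epsilon .
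\]
The stopping rule gives $\|A(x_\tau-x^\dag)\|\le(L+1)\epsilon$. Apply $I=P^T+R_TA$ to $x_\tau-x^\dag$, and insert \eqref{eq:x} in the first term. We find
\[
 \|x_\tau-x^\dag\|\le\|P^{T+\tau}x^\dag\|+\|P^Th_\tau\|+\|R_T\|(L+1)\epsilon\le c\big(\rho\lambda_T^{\nu/2}+e_\epsilon+\lambda_T^{-1/2}\epsilon\big)\le\tilde Le_\epsilon .\qedhere
\]
\end{proof}

\section{The proof of Theorem \ref{thm:lower}}\label{sec:lower}
For independent initialization there are three obstructions. If $\omega$ is large, the random initial output survives in the components that $A$ hardly sees. If $\omega\sqrt k$ is very small, the first step switches off neurons that are needed later. In between, the nonlinearity of the network moves the iterate in a direction that $A$ hardly sees. The noise ensures that running longer does not help.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\eta=\tilde L\epsilon^{\nu/(1+\nu)}$ and $\sigma=\omega\sqrt k$. Let $\Phi$ be the standard normal distribution function. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ and are uniform in $n\ge\epsilon^{-2/q}$, $k$ and $\omega$. We take $\epsilon$ small throughout. In this proof, $x_i^t$ denotes the $i$th entry of $x_t$.

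\step{Step 1: The matrix and the dynamics.}
Let $A$ be symmetric, positive definite and block diagonal, with the following blocks of $A^2$.
\begin{itemize}
\item On the coordinates $\{1,2\}$ it is $ww^\top+n^{-q}w_\perp w_\perp^\top$, where $w=(1,2)^\top/\sqrt5$ and $w_\perp=(2,-1)^\top/\sqrt5$.
\item On $\{3,4\}$ it has the eigenvalues $2^{-q}$ and $3^{-q}$, with eigenvectors $(1,1)^\top$ and $(1,-1)^\top$. Its off-diagonal entry is positive.
\item On each coordinate $i\ge5$ it is $\alpha_i^2$, where $\alpha_i=(i-1)^{-q/2}$.
\end{itemize}
The singular values of $A$ are as required.

Let $z^t_{i\ell}=\sqrt k\,(C_t)_{i\ell}$, $\varsigma_\ell=\sqrt k\,v_\ell\in\{\pm1\}$ and $f^t=-g_t$. Then $z^0_{i\ell}\sim\mathcal N(0,\sigma^2)$, and \eqref{eq:gd} becomes
\[
 x_i^t=\frac1k\sum_\ell\varsigma_\ell(z_{i\ell}^t)_+,\qquad z_{i\ell}^{t+1}=z^t_{i\ell}+\varsigma_\ell\one\{z^t_{i\ell}>0\}f_i^t .
\]
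In particular, a nonpositive entry never changes again. By Lemma \ref{lem:rec}, $x_i^{t+1}=x_i^t+\kappa_i^tf_i^t$ with $\kappa_i^t\in[0,1]$. If $f_i^s\ge0$ for all $s<t$, then $x_i^t=F_i(\sum_{s<t}f_i^s)$, where
\begin{equation}\label{eq:F}
 F_i(\phi)=\frac1k\sum_{\ell\le k/2}\one\{z^0_{i\ell}>0\}(z^0_{i\ell}+\phi)-\frac1k\sum_{\ell>k/2}(z^0_{i\ell}-\phi)_+,\qquad\phi\ge0 .
\end{equation}
Each $F_i$ is nondecreasing and $1$-Lipschitz.

\step{Step 2: The noise rules out late iterates.}
Let $j\ge5$ be the first index with $\alpha_j\le\epsilon/(4\eta)$. Both $\eta$ and $\epsilon/\eta$ tend to zero, and $n^{-q/2}\le\epsilon$. Hence $6\le j\le n/2$ and $\alpha_j\ge2^{-q/2}\epsilon/(4\eta)$. Set $T=\lceil3\alpha_j^{-2}\rceil$. Then
\begin{equation}\label{eq:clock}
 T=O(\eta^2\epsilon^{-2}),\qquad n^{-q}T=O(\eta^2).
\end{equation}
Every $x^\dag$ below is supported on $\{1,\dots,4\}$. We form $y^\epsilon$ by adding $\epsilon$ to the $j$th entry of $Ax^\dag$. With $X=\epsilon/\alpha_j\ge4\eta$, we have $f_j^t=\alpha_j^2(X-x_j^t)$ and
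\[
 X-x_j^{t+1}=(1-\kappa_j^t\alpha_j^2)(X-x_j^t).
\]

Let $\Omega$ be the event that $x_j^0\ge0$ and that at least $k/4$ of the entries $z^0_{j\ell}$, $\ell\le k/2$, are positive. Each of these two conditions has probability at least $\frac12$, by symmetry. For independent initialization, both are increasing in the independent variables $\varsigma_\ell z^0_{j\ell}$. They are therefore positively correlated, by Harris's inequality \cite{BLM}, and $\Prob(\Omega)\ge\frac14$. For mirrored initialization, $x_j^0=0$ and $\Prob(\Omega)\ge\frac12$.

Suppose that $\Omega$ occurs. If $x_j^0\ge X$, then $x_j^t\ge X$ for all $t$. Otherwise $f_j^t\ge0$ for all $t$. The positive entries with $\ell\le k/2$ then stay positive, so $\kappa_j^t\ge\frac14$. It follows that $X-x_j^t\le X\exp(-3/4)\le X/2$ for $t\ge T$. In both cases,
\begin{equation}\label{eq:late}
 \|x_t-x^\dag\|\ge2\eta\quad\text{for all }t\ge T\quad\text{on }\Omega .
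\end{equation}

To prove (i), it now suffices to find $x^\dag$ such that, with probability $1-o(1)$, the error exceeds $\eta$ for all $t\le T$. Put $c_3=224/\Phi'(4)$, and take $c^*\le(6c_3\tilde L^2)^{-2}$. If $\omega\sqrt n\le6\eta$, the width bound in (i) gives $\sigma\le1/(c_3\eta)$. Hence Steps 3, 4 and 6 cover all values of $\omega$.

\step{Step 3: Independent initialization with $\omega\sqrt n>6\eta$.}
Take $x^\dag=0$. For $i>n/2$ we have $x_i^{t+1}=(1-\kappa_i^t\alpha_i^2)x_i^t$, and $\alpha_i^2T\le\frac12$ by \eqref{eq:clock}. Thus $|x_i^t|\ge|x_i^0|/2$ for $t\le T$. The variables $x_i^0$ are independent and centered. Their variance is $(\frac12-\frac1{2\pi})\omega^2\ge\omega^2/3$, and their fourth moment is $O(\omega^4)$. By Chebyshev's inequality, $\sum_{i>n/2}(x_i^0)^2\ge n\omega^2/9$ with probability $1-O(1/n)$. On this event, $\|x_t\|\ge\omega\sqrt n/6>\eta$ for all $t\le T$.

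\step{Step 4: Independent initialization with $\omega\sqrt n\le6\eta$ and $\sigma<c_3\eta$.}
The second block of $A^2$ has a positive off-diagonal entry. So there are $b_0\in(0,1]$ and $x^\dag\in\mathcal X_{\nu,1}$, supported on $\{3,4\}$ and depending only on $q$ and $\nu$, such that
\[
 x_3^\dag\le-2b_0,\qquad(A^2x^\dag)_3\ge2b_0 .
\]
With probability $1-o(1)$ we have $\|(x_3^0,x_4^0)\|\le b_0$, and then $f_3^0\ge b_0$. The recursion $r_{t+1}=(I-AK_tA)r_t$ is block diagonal and nonexpansive, so $|f_3^t|\le2$ for all $t$. After the first step, every entry $z_{3\ell}$ with $\ell>k/2$ and $z^0_{3\ell}\le b_0$ is nonpositive, and it remains so. For $1\le t\le T$ we conclude that
\[
 x_3^t\ge-\frac1k\sum_{\ell>k/2}(z^0_{3\ell}+2T)\one\{z^0_{3\ell}>b_0\}.
\]
The modulus of the right-hand side has expectation at most $(\sigma+2T)\exp(-b_0^2/(2\sigma^2))$. This is $o(1)$, because $\sigma<c_3\eta$ and $T$ is polynomial in $1/\eta$. By Markov's inequality, with probability $1-o(1)$ we have $x_3^t\ge-b_0$ for all $0\le t\le T$. The error is then at least $b_0>\eta$.

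\step{Step 5: A necessary condition on the first block.}
This step is deterministic and applies to both initializations. Let $0<\vartheta\le1$, and let $x^\dag$ be $\vartheta w$ extended by zero. Then $x^\dag\in\mathcal X_{\nu,1}$. Write $\bx^t=(x_1^t,x_2^t)^\top$. We claim that if $\|\bx^0\|\le\eta$ and $\|x_\tau-x^\dag\|\le\eta$ for some $\tau\le T$, then
\begin{equation}\label{eq:nec}
 \text{there is }\phi\ge0\text{ with }\quad|F_i(i\phi)-i\vartheta/\sqrt5|\le6\eta\quad\text{for }i=1,2 .
\end{equation}

Put $\xi_t=\vartheta-(w,\bx^t)$ and $\zeta_t=(w_\perp,\bx^t)$. Then $(f_1^t,f_2^t)^\top=\xi_tw-n^{-q}\zeta_tw_\perp$. Let $M_t=\diag(\kappa_1^t,\kappa_2^t)$ and $\pi_t=(w,M_tw)=(\kappa_1^t+4\kappa_2^t)/5\in[0,1]$. We have $|(w_\perp,M_tw)|=\frac25|\kappa_1^t-\kappa_2^t|\le2\pi_t$, and therefore
\begin{equation}\label{eq:xz}
 |\xi_{t+1}-(1-\pi_t)\xi_t|\le n^{-q}|\zeta_t|,\qquad|\zeta_{t+1}-\zeta_t|\le2\pi_t|\xi_t|+n^{-q}|\zeta_t| .
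\end{equation}
The first inequality gives $\pi_t|\xi_t|\le|\xi_t|-|\xi_{t+1}|+n^{-q}|\zeta_t|$. Insert this in the second and sum. With $\bar\zeta=\max_{t\le T}|\zeta_t|$, we get
\begin{equation}\label{eq:tv}
 |\zeta_t-\zeta_s|\le2|\xi_s|+3n^{-q}T\bar\zeta\qquad(s\le t\le T).
\end{equation}
Taking $s=0$ and using \eqref{eq:clock} shows that $\bar\zeta\le10$. Hence $n^{-q}T\bar\zeta\le\eta/3$.

Let $t_*\le\tau$ be the first index with $\xi_{t_*}\le\eta$. Then $\xi_{t_*}\ge-\eta$ as well. This follows from \eqref{eq:xz} if $t_*\ge1$, and from $\|\bx^0\|\le\eta$ if $t_*=0$. Since $|\zeta_\tau|\le\eta$, \eqref{eq:tv} gives $|\zeta_{t_*}|\le4\eta$. So $\|\bx^{t_*}-\vartheta w\|\le5\eta$. For $t<t_*$ we have $\xi_t>\eta$ and $n^{-q}|\zeta_t|\le\eta/3$, whence $f_1^t,f_2^t>0$. Thus $x_i^{t_*}=F_i(\sum_{t<t_*}f_i^t)$ for $i=1,2$. With $\phi=\sum_{t<t_*}\xi_t/\sqrt5$, the argument of $F_i$ differs from $i\phi$ by at most $\eta/3$. This proves \eqref{eq:nec}.

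\step{Step 6: Independent initialization with $\omega\sqrt n\le6\eta$ and $c_3\eta\le\sigma\le1/(c_3\eta)$.}
Apply Step 5 with $\vartheta=\min(1,\sigma)$, so that $\vartheta^2/\sigma\ge c_3\eta$. Since $\omega=o(\eta)$, we have $\|\bx^0\|\le\eta$ with probability $1-o(1)$. By \eqref{eq:F}, the mean $\bar F=\E F_i$ satisfies
\[
 \bar F(0)=0,\qquad\bar F'(\phi)=\tfrac14+\tfrac12\big(1-\Phi(\phi/\sigma)\big)\in[\tfrac14,\tfrac12],\qquad\bar F''(\phi)=-\frac{\Phi'(\phi/\sigma)}{2\sigma}.
\]
Define $\phi_*$ by $2\bar F(\phi_*)+\bar F(2\phi_*)=4\vartheta/\sqrt5$. Then $\vartheta/2\le\phi_*\le2\vartheta\le2\sigma$, and
\[
 \Delta:=2\bar F(\phi_*)-\bar F(2\phi_*)=\int_0^{\phi_*}\big(\bar F'(\phi)-\bar F'(\phi+\phi_*)\big)\,{\rm d}\phi\ge\frac{\Phi'(4)\vartheta^2}{8\sigma}\ge28\eta .
\]
By these definitions, $\bar F(\phi_*)=\vartheta/\sqrt5+\Delta/4$ and $\bar F(2\phi_*)=2\vartheta/\sqrt5-\Delta/2$. Each $F_i(i\phi_*)$ is an average of $k$ independent terms of modulus at most $|z^0_{i\ell}|+4\sigma$. Its variance is thus at most $34\omega^2=o(\eta^2)$. With probability $1-o(1)$, therefore,
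\[
 F_1(\phi_*)>\vartheta/\sqrt5+6\eta,\qquad F_2(2\phi_*)<2\vartheta/\sqrt5-6\eta .
\]
By monotonicity, \eqref{eq:nec} would require both $\phi<\phi_*$ and $\phi>\phi_*$. So the error exceeds $\eta$ for all $t\le T$. This completes the proof of (i).

\step{Step 7: Mirrored initialization.}
Apply Step 5 with $\vartheta=1$. Now $\bx^0=0$, and
\[
 F_i(\phi)=\frac1k\sum_{\ell\le k/2}\one\{z^0_{i\ell}>0\}\big(\phi+\min(|z^0_{i\ell}|,\phi)\big).
\]
Checking each term shows that
\begin{equation}\label{eq:hom}
 \tfrac{1+\chi}2F_i(\phi)\le F_i(\chi\phi)\le\chi F_i(\phi)\qquad(\chi\ge1).
\end{equation}
Condition on the second row of $C_0$ and on the moduli $|z^0_{1\ell}|$. If $F_2\equiv0$, then \eqref{eq:nec} fails. Otherwise there is a unique $\phi_2$ with $F_2(2\phi_2)=2/\sqrt5$, and $\phi_2\ge1/\sqrt5$. If \eqref{eq:nec} holds, then \eqref{eq:hom} with $i=2$ gives $\phi/\phi_2=1+O(\eta)$. Next, \eqref{eq:hom} with $i=1$ gives $F_1(\phi_2)=1/\sqrt5+O(\eta)$.

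Under the conditioning, $F_1(\phi_2)$ is a weighted sum of $N=k/2$ independent fair $\{0,1\}$-valued variables, with all weights at least $a=1/(\sqrt5k)$. By the Littlewood--Offord inequality of Erd\H{o}s \cite{Erdos}, such a sum lies in a given half-open interval of length $a$ with probability at most
\[
 2^{-N}\binom N{\lfloor N/2\rfloor}\le\min\big(\tfrac12,N^{-1/2}\big).
\]
An interval of length $O(\eta)$ is covered by $1+O(\eta k)$ such intervals. So \eqref{eq:nec} has probability at most $\frac12+O(\eta\sqrt k)$, which is at most $\frac35$ if $c^*$ is small. The event \eqref{eq:nec} depends only on the first two rows of $C_0$, so it is independent of $\Omega$. By Step 5 and \eqref{eq:late}, the error exceeds $\eta$ at all times with probability at least $\frac25\cdot\frac12=\frac15$.
\end{proof}

\section{Concluding remarks}
We have shown that the discrepancy principle is order optimal for the two-layer generator under link conditions, at a much smaller width than was known before. For $\nu>2\gamma$, the worst-case width is of order $n\epsilon^{-4\nu/(1+\nu)}$ with independent weights. With mirrored weights it is of order $\epsilon^{-2\nu/(1+\nu)}$, up to a factor $\log n$.

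The optimal width for $\nu\le2\gamma$ remains open. So does the optimal width for a given smoothing filter, since the lower bound uses the identity filter. We have not optimized the constants, and the analysis does not cover deeper generators.

\appendix
\section{Technical lemma}
The lemma says that the rare event $|a_i|\le\theta$ carries only a proportional share of the energy of $(HD\zeta)_i$, after summation over $i$. This holds although the two depend on the same Gaussian vector.

\begin{lemma}\label{lem:gauss}
Let $\mathbf g\sim\mathcal N(0,I)$, $a_i=(u_i,\mathbf g)/\|u_i\|$ and $\theta\in(0,1]$. Put $D=\diag(\one\{a_i>0\})$ and $Z=\diag(\one\{|a_i|\le\theta\})$. Then $\|\E[DHZHD]\|\le c\theta$ with an absolute constant $c$.
\end{lemma}
\begin{proof}
Let $\Gamma_{ij}=\E[a_ia_j]=H_{ij}/\sqrt{H_{ii}H_{jj}}$ and $S_{ij}=H_{ij}\Gamma_{ij}=|H_{ij}||\Gamma_{ij}|$. Since $S=\E[\diag(a)H\diag(a)]$, we have $0\preceq S\preceq I$. For each $i$, the variables $\xi_{ij}=a_j-\Gamma_{ij}a_i$, $1\le j\le n$, are jointly independent of $a_i$. Hence, for a unit vector $\zeta$,
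\[
 (\zeta,\E[DHZHD]\zeta)=\int_{-\theta}^\theta\sum_i\E\Big(\sum_jH_{ij}\zeta_jX_{ij}\Big)^2\Phi'(t)\,{\rm d}t,\qquad X_{ij}=\one\{\xi_{ij}+\Gamma_{ij}t>0\}.
\]
It suffices to bound the sum over $i$ by an absolute constant for $|t|\le1$.

Suppose first that $|\Gamma_{ij}|\le\frac12$. Then $\xi_{ij}$ has variance $\sigma_{ij}^2=1-\Gamma_{ij}^2\ge\frac34$. The Hermite expansion in $\xi_{ij}/\sigma_{ij}$ reads
\[
 X_{ij}=\Phi(\Gamma_{ij}t/\sigma_{ij})+\sigma_{ij}^{-1}\Phi'(\Gamma_{ij}t/\sigma_{ij})\,\xi_{ij}+Y_{ij},
\]
where $Y_{ij}$ contains only degrees at least two, and $\E Y_{ij}^2\le\frac14$. If $|\Gamma_{ij}|>\frac12$, set $Y_{ij}=0$. In both cases define $V_{ij}$ by
\begin{equation}\label{eq:split}
 X_{ij}=\tfrac12+\Phi'(0)\xi_{ij}+Y_{ij}+V_{ij}.
\end{equation}
Then $\|V_{ij}\|_{L^2}\le c'|\Gamma_{ij}|$ for an absolute constant $c'$. In the first case this holds because the two coefficients are Lipschitz functions of $\Gamma_{ij}\in[-\frac12,\frac12]$, uniformly in $|t|\le1$. In the second case it holds because $\|V_{ij}\|_{L^2}\le1$.

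For standard jointly Gaussian variables with correlation $\varrho$, normalized Hermite polynomials of equal degree $r$ have correlation $\varrho^r$, and those of different degrees are orthogonal. If $|\Gamma_{ij}|,|\Gamma_{il}|\le\frac12$, it follows that
\[
 |\E[Y_{ij}Y_{il}]|\le\frac14\Big(\frac{\Gamma_{jl}-\Gamma_{ij}\Gamma_{il}}{\sigma_{ij}\sigma_{il}}\Big)^2\le\Gamma_{jl}^2+\Gamma_{ij}^2\Gamma_{il}^2 .
\]
The final bound holds trivially for all other $j,l$.

We now treat the four terms of \eqref{eq:split} separately. Let $|\zeta|$ be the vector with entries $|\zeta_j|$. The constant term contributes $\frac14\|H\zeta\|^2\le\frac14$. For the linear term, removing the component along $a_i$ reduces the variance, so
\[
 \sum_i\E\Big(\sum_jH_{ij}\zeta_j\xi_{ij}\Big)^2\le\E\|H\diag(a)\zeta\|^2\le1 .
\]
For the third term, $H^2\preceq H$ and the Cauchy--Schwarz inequality give $\sum_i|H_{ij}H_{il}|\le\sqrt{H_{jj}H_{ll}}$. Since $\sqrt{H_{jj}H_{ll}}\,\Gamma_{jl}^2=S_{jl}$, we obtain
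\[
 \sum_i\E\Big(\sum_jH_{ij}\zeta_jY_{ij}\Big)^2\le\sum_{i,j,l}|H_{ij}H_{il}\zeta_j\zeta_l|\big(\Gamma_{jl}^2+\Gamma_{ij}^2\Gamma_{il}^2\big)\le(|\zeta|,S|\zeta|)+\big\|S|\zeta|\big\|^2\le2 .
\]
For the last term, Minkowski's inequality gives
\[
 \sum_i\E\Big(\sum_jH_{ij}\zeta_jV_{ij}\Big)^2\le c'^2\big\|S|\zeta|\big\|^2\le c'^2 .
\]
The triangle inequality in $L^2$ combines the four bounds and proves the lemma.
\end{proof}

\end{document}
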